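\documentclass[a4paper]{scrartcl}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[hidelinks]{hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{remark}{Remark}
\newcommand{\R}{\mathbb{R}}
\newcommand{\Z}{\mathbb{Z}}
\newcommand{\T}{\mathbb{T}}
\newcommand{\I}{\mathrm{i}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\cW}{\mathcal{W}}
\newcommand{\cP}{\mathcal{P}}
\DeclareMathOperator{\Lip}{Lip}

\begin{document}

\title{Parareal with Probed Coarse Solvers for Explicit Discretizations
of Hyperbolic Problems}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We show that efficient coarse solvers for hyperbolic problems can be
extracted from a few runs of the fine solver. For any stable explicit scheme
on a Cartesian grid of mesh size $h$, with piecewise $C^s$ coefficients and
a globally Lipschitz lower-order term, a bounded number of runs with random
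initial values suffices. With high probability, windowed Parareal then
reaches any prescribed accuracy $h^p$ in a bounded number of iterations. Its
parallel efficiency stays bounded below on up to $h^{-\gamma}$ processors in
time, for every $\gamma<\min\{1/2,s/(s+2)\}$. No two-level Parareal method
can exceed the exponent $1/2$. For linear non-dissipative schemes with
smooth periodic coefficients and separated dispersion branches, we pass this
limit with a multilevel method. It computes all $O(1/h)$ time steps to
accuracy $h^p$ with a constant multiple of the sequential work and parallel
depth $O(h^{-\delta})$, for every $\delta>0$. Both results hold in every
dimension and for arbitrary initial values and sources. They are asymptotic
in $h$ and count operations in exact arithmetic.
\end{abstract}

\section{Introduction}

An explicit scheme for a hyperbolic equation needs on the order of $1/h$
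consecutive time steps on a mesh of size $h$, however many processors share
the spatial grid. The Parareal algorithm \cite{LMT} tries to shorten such a
chain by running the fine solver on many time intervals at once and
connecting the results with a cheap coarse solver. For waves, the usual
coarse solvers perform poorly, since their phase errors are not damped
\cite{GV,Ruprecht,GanderHyp}.

Gander, Ohlberger and Rave \cite{GOR} proposed to learn the coarse solver
from the fine solver. They apply the fine solver to random initial values
and, with the help of its adjoint, compute a truncated SVD of the transfer
operator of each time interval. This works very well for parabolic problems.
They point out that it cannot be expected to work for hyperbolic ones.
Indeed, if the transfer operator is unitary, every approximation of less
than full rank has error at least one. Their closing remarks also suggest
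localizing transfer operators in both space and time, in order to make the
setup cheaper.

We prove that learning the coarse solver does succeed for hyperbolic
problems when low rank is replaced by localization. Our coarse solvers have
full rank, need no adjoint, and reproduce the numerical dispersion of the
fine solver at all grid frequencies. There are two main results.
\begin{enumerate}
\item Consider any stable explicit scheme on a Cartesian grid with piecewise
$C^s$ coefficients. Boundaries, material interfaces and globally Lipschitz
semilinear terms are allowed. With high probability, Parareal on windows of
$P$ intervals attains a speedup proportional to $P$ for
$P\le h^{-\gamma}$, $\gamma<\min\{1/2,s/(s+2)\}$. The numbers of iterations
and of additional fine solves per interval do not depend on $h$
(Theorem~\ref{thm:parareal}). For $s\ge2$, the limiting exponent is the best
possible one for a two-level method.
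\item Suppose in addition that the scheme is linear and non-dissipative,
with smooth periodic coefficients and separated dispersion branches. Then a
multilevel method computes the whole trajectory with the work of time
stepping, up to a constant, and with depth $O(h^{-\delta})$ for any
$\delta>0$ (Theorem~\ref{thm:multilevel}). This covers the leapfrog scheme
for acoustic waves in smooth media that vary in space and time.
\end{enumerate}

Earlier approaches to Parareal for waves use Krylov subspaces \cite{GP},
projections \cite{DM} or phase corrections fitted to data \cite{NT}. For the
multilevel method MGRIT \cite{MGRIT}, modified semi-Lagrangian coarse
operators give speedups for advection in practice \cite{DFK}. They are
derived from the truncation error of the particular scheme. Other
time-parallel methods are surveyed in \cite{GWZ}. We know of no earlier
proof of the above speedups for Parareal or MGRIT applied to general
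variable-coefficient systems with arbitrary data.

Our first coarse solver is a product-convolution approximation
\cite{EW,AHPG}. Identifying a slowly varying convolution from its response
to a train of impulses goes back to Kailath \cite{Kailath}, and random
probing of structured matrices is analyzed in \cite{CDprobe}. Many steps of
a stencil have been merged by FFTs for constant coefficients \cite{Ahmad}
and by precomputed local matrices for variable ones \cite{Nemeth}. We add an
error bound in the operator norm that uses only stability and locality of
the scheme and regularity of its coefficients.

Our second coarse solver builds on the sparsity of continuous wave
propagators in wave packet frames \cite{Smith,CD}. The closest work is that
of Demanet and Ying \cite{DY}, who apply repeated squaring to the wave atom
matrix of the two-dimensional wave equation in a smooth time-independent
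medium. We prove sparsity for the propagators of fully discrete,
time-dependent systems, uniformly up to the grid frequency, and recover them
from runs of the fine solver. Combining both coarse solvers gives the
optimal order of work.

Section~\ref{sec:algorithm} defines the two-level algorithm and
Section~\ref{sec:analysis} analyzes it. Section~\ref{sec:long} treats long
time intervals and the multilevel method. Section~\ref{sec:example} checks
the assumptions for acoustic waves.

\section{Definition of the Algorithm}\label{sec:algorithm}

Let $\nu$ be a power of two, $h=2\pi/\nu$, $\Lambda=(\Z/\nu\Z)^d$ and
$M=\nu^d$. A point $x\in\Lambda$ represents $hx\in\T^d=(\R/2\pi\Z)^d$. Let
$V$ be the space of functions $\Lambda\to\R^m$ with the Euclidean norm
$\|\cdot\|$. For points and frequencies, $|\cdot|$ is the maximum norm or
the distance it induces on a torus. We fix $T>0$, put
$J=\lfloor T/h\rfloor$, and want to compute
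\begin{equation}\label{eq:scheme}
 v_j=\Psi_j(v_{j-1}):=S_jv_{j-1}+g_j(v_{j-1}),\qquad
 (S_jv)(x)=\sum_{|z|\le\rho}a_{j,z}(hx)\,v(x-z),
\end{equation}
for $1\le j\le J$ and given $v_0\in V$. The $a_{j,z}$ are $m\times m$
matrices. We assume the following, with $K\ge1$ and $s>0$ independent
of $h$.
\begin{enumerate}
\item[(A1)] $\|S_j\cdots S_{i+1}\|\le K$ for $0\le i<j\le J$.
\item[(A2)] $\Lip(g_j)\le Kh$, and $g_j(v)(x)$ depends only on the values of
$v$ within distance $\rho$ of $x$. One value $\Psi_j(v)(x)$ costs $O(1)$
operations.
\item[(A3)] There is a known, possibly empty set $\Sigma\subset\T^d$ which,
for each $t\in(0,1]$, can be covered by $Kt^{1-d}$ balls of radius $t$. On
every cube at distance more than $Kh$ from $\Sigma$, the $C^s$ norm of
$a_{j,z}$ is at most $K$.
\end{enumerate}
Here $C^s=C^{l,s-l}$ with $l=\lceil s\rceil-1$. Sources are part of $g_j$,
and we call the scheme \emph{linear} if $g_j$ does not depend on $v$. A
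bounded domain is treated by embedding it in $\T^d$, including its boundary
in $\Sigma$, and setting the coefficients outside to zero. We require no
regularity in $j$ and no structure of the symbol.

Constants may depend on $d,m,\rho,T,K,s$ and on the fixed parameters of the
statement at hand. They never depend on $h$, the interval length $L$ below,
or the data $v_0$ and $g_j(0)$. Throughout, $h$ is small enough in terms of
the same quantities.

We group the steps into intervals of $L\le h^{-1/2}$ steps, and the
intervals into windows of $P$ intervals. The last interval and the last
window may be shorter. The fine solver $F_n$ is the composition of the
$\Psi_j$ in interval $n$. Windows are processed one after another. In each,
we number the intervals from $1$ and perform the Parareal iteration
\begin{equation}\label{eq:parareal}
 u_n^{k+1}=F_n(u_{n-1}^k)+G_n(u_{n-1}^{k+1})-G_n(u_{n-1}^k),
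 \qquad 1\le n\le P.
\end{equation}
Here $u_0^k$ is $v_0$ or the final value of the previous window, and
$u_n^0=0$ for $n\ge1$. After the last iteration, one more fine solve per
interval gives approximations $\tilde v_j$ at all steps.

\subsection{Computation of $G_n$}

Put $r=\rho L$, so that $F_n(v)(x)$ depends only on the values of $v$ within
distance $r$ of $x$. Let $D$ be the power of two with $4r<D\le8r$. The
points $c\in D\Lambda$ are called nodes, and the sets
$c+\{0,\dots,D-1\}^d$ are called cells.

Fix an even integer $q\ge2$. On the cell with corner $c'$, we use tensor
product Lagrange interpolation at the nodes $c'+D\{1-q/2,\dots,q/2\}^d$. Let
$\ell_c(y)$ be the resulting weight of node $c$ at the point $y$. These
weights are bounded, vanish for $|y-c|>qD/2$, and reproduce polynomials of
degree less than $q$. The cell with corner $c$ is \emph{regular} if the cube
in $\T^d$ with center $hc$ and radius $(q+5)Dh/2$ has distance more than
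$Kh$ from $\Sigma$.

We choose scalar filters $w_1,\dots,w_R$ supported in $\{|z|\le r\}$ in one
of two ways. The \emph{impulse filter} has $R=1$ and $w_1=\one_{\{0\}}$.
\emph{Gaussian filters} have independent $N(0,(2r+1)^{-d})$ entries. The
coarse solver is then defined as follows.
\begin{enumerate}
\item For each $i\le R$ and each coordinate vector $e$ of $\R^m$, form the
probe $f=\sum_cw_i(\cdot-c)e$ and compute the response
$\frac12(F_n(f)-F_n(-f))$.
\item For $|z|\le2r$, let $\kappa_{i,c}(z)$ be the matrix whose columns are
the $m$ responses for $w_i$ at the point $c+z$. Put $\kappa_{i,c}(z)=0$ for
other $z$.
\item To evaluate $G_n(v)$, first write $v=\sum_iw_i*v^{(i)}$, where in
terms of the discrete Fourier transform on $\Lambda$,
\begin{equation}\label{eq:deconv}
 \widehat{v^{(i)}}=\frac{\overline{\hat w_i}}{\sum_l|\hat w_l|^2}\,\hat v,
 \qquad \hat w(\xi)=\sum_zw(z)e^{-\I\xi\cdot z}.
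\end{equation}
\item Set
\begin{equation}\label{eq:G}
 G_n(v):=\begin{cases}
 \sum_{i,c}\kappa_{i,c}*(\ell_cv^{(i)})&\text{on regular cells},\\
 F_n(v)&\text{on the other cells}.
 \end{cases}
\end{equation}
\end{enumerate}

\subsection{Computational costs}\label{sec:costs}

The setup consists of $2mR$ fine solves per interval, all independent. The
first line of \eqref{eq:G} requires $O(R)$ global FFTs and $O(RM/D^d)$
convolutions on cubes of side $O(D)$. By (A3), only $O(LhM)$ grid points lie
within distance $r$ of a cell that is not regular. The second line of
\eqref{eq:G} is obtained by running the scheme on these points alone, which
costs $O(L^2hM)=O(M)$ operations. Hence $G_n$ costs $O(M\log M)$ operations,
compared with $O(LM)$ for $F_n$.

For the two-level method, each of $P$ processors handles one interval of the
current window. Parallel time is measured in operations, and sending a
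vector counts as $O(M)$ operations. Sequential time stepping takes time of
order $JM$.

\begin{remark}\label{rem:limit}
In this model, every step of the sweep \eqref{eq:parareal} costs at least
$M$ operations, whatever the coarse solver is. If the longest interval has
$L$ steps, one iteration takes time at least
$M\max\{L,J/L\}\ge M\sqrt J$. The speedup of a two-level Parareal method is
therefore $O(h^{-1/2})$.
\end{remark}

\section{Convergence analysis}\label{sec:analysis}

We begin with two standard estimates. The second is a variant of the
argument in \cite{GH}.

\begin{lemma}\label{lem:basic}
(a) Let $S_1,\dots,S_l$ be any linear maps satisfying (A1), and let
$\Lip(N_j)\le\mu$. Then
\[
 \Lip\bigl((S_l+N_l)\circ\dots\circ(S_1+N_1)-S_l\cdots S_1\bigr)
 \le K\bigl((1+K\mu)^l-1\bigr).
\]
In particular, compositions of consecutive $\Psi_j$ have Lipschitz constant
at most $K_1:=Ke^{K^2T}$.

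(b) Let $u_n=F_n(u_{n-1})$ be the fine trajectory starting from the initial
value of a window, and let $E^k=\max_n\|u_n^k-u_n\|$. If
$\Lip(F_n-G_n)\le\varepsilon$ for all $n$ and $2K_1P\varepsilon\le1$, then
$E^{k+1}\le2K_1P\varepsilon E^k$.
\end{lemma}
\begin{proof}
(a) The difference $d_j=x_j-x_j'$ of two perturbed trajectories satisfies
\[
 d_l=S_l\cdots S_1d_0+\sum_{j=1}^lS_l\cdots S_{j+1}
 \bigl(N_j(x_{j-1})-N_j(x_{j-1}')\bigr).
\]
Induction gives $\|d_j\|\le K(1+K\mu)^j\|d_0\|$. Inserting this bound in the
sum proves the claim.

(b) By \eqref{eq:parareal},
$\|u_n^{k+1}-F_n(u_{n-1}^{k+1})\|\le\varepsilon(E^k+E^{k+1})$. Each of these
defects is amplified by at most $K_1$. Thus
$E^{k+1}\le K_1P\varepsilon(E^k+E^{k+1})$.
\end{proof}

The next lemma shows that, near a regular cell, the fine solver is close to
a convolution whose kernel depends polynomially on the position. Put
\begin{equation}\label{eq:eps0}
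 \varepsilon_0:=L(Lh)^s+(L^2h)^{q/s}+Lh,
\end{equation}
where the last term is omitted for linear schemes. After a translation, a
given regular cell $Q$ has its corner at $0$. We use the cubes
\[
 Q^+=\{|x|\le\tfrac32D\},\qquad U'=\{|x|\le\tfrac{q+4}2D\},\qquad
 U=\{|x|\le\tfrac{q+5}2D\},
\]
which for small $h$ can be identified with subsets of $\Z^d$.

\begin{lemma}\label{lem:local}
Assume (A1)--(A3), $L^2h\le1$ and $L(Lh)^s\le1$. For each $n$ and each
regular cell $Q$, there is a linear operator $A_Q$ on $V$ such that
\begin{enumerate}
\item[(i)] its matrix entries $A_Q(y+z,y)$ vanish for $|z|>r$ and, for fixed
$z$, are polynomials of degree less than $q$ in $y\in U'$;
\item[(ii)] the map $N:=\one_{U'}(F_n-A_Q)$ satisfies
$\Lip(N)\le C\varepsilon_0$.
\end{enumerate}
\end{lemma}
\begin{proof}
Number the steps of the interval from $1$ to $L$; a shorter interval is
treated in the same way. Let $S_j^0$ be the stencil with the constant
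coefficients $a_{j,z}(0)$. Let $S_j^0+E_j$ be the stencil on $U$ whose
coefficients are the Taylor polynomials of $a_{j,z}$ at $0$ of degree
$\lceil s\rceil-1$. By (A3),
\begin{equation}\label{eq:taylor}
 \|\one_UE_j\|\le CLh,\qquad \|\one_U(S_j-S_j^0-E_j)\|\le C(Lh)^s.
\end{equation}

We first show that the frozen scheme is stable over the interval. By
\eqref{eq:taylor}, we have $L\|\one_U(S_j^0-S_j)\|\le C$. So
Lemma~\ref{lem:basic}(a) bounds all consecutive products of the operators
$S_j+\one_U(S_j^0-S_j)$ by a constant. On vectors supported in $Q$, these
products equal $S_j^0\cdots S_{i+1}^0$. By translation invariance, the
frozen products obey the same bound on vectors supported in any one cell.
The images of different cells overlap at most $2^d$ times, since $r<D/2$.
Hence $\|S_j^0\cdots S_{i+1}^0\|\le K_0$ on all of $V$, for a constant
$K_0$.

Let $\bar A=(S_L^0+\one_UE_L)\cdots(S_1^0+\one_UE_1)$. Its consecutive
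partial products are bounded, again by Lemma~\ref{lem:basic}(a). By
locality, $F_n$ agrees on $U'$ with the composition of the maps
$S_j^0+\one_U(\Psi_j-S_j^0)$. Each of these differs from the corresponding
factor of $\bar A$ by a map with Lipschitz constant at most
$C(Lh)^s+\Lip(g_j)$. Therefore
\[
 \Lip\bigl(\one_{U'}(F_n-\bar A)\bigr)
 \le CL\bigl((Lh)^s+\max_j\Lip(g_j)\bigr).
\]

Now expand $\bar A=\sum_lA^{(l)}$, where $A^{(l)}$ collects the terms with
exactly $l$ factors $\one_UE_j$. Then
\[
 \|A^{(l)}\|\le\binom LlK_0^{l+1}(CLh)^l\le K_0\frac{(C'L^2h)^l}{l!}.
\]
Thus $A_Q:=\sum_{l<q/s}A^{(l)}$ satisfies
$\|\bar A-A_Q\|\le C(L^2h)^{q/s}$, which gives (ii).

The entry $A^{(l)}(y+z,y)$ is a sum over paths from $y$ to $y+z$ with $L$
increments of size at most $\rho$. For $y\in U'$, these paths stay in $U$.
Each contribution is then a product of constant matrices and of $l$
polynomials in $y$ of degree less than $s$. This gives (i).
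\end{proof}

\begin{theorem}\label{thm:coarse}
Under the assumptions of Lemma~\ref{lem:local}, the following holds.
\begin{enumerate}
\item[(a)] With the impulse filter,
$\Lip(F_n-G_n)\le CL^{d/2}\varepsilon_0$.
\item[(b)] Fix $\theta,p>0$ and $R\ge2(d+p+1)/\theta$. With Gaussian filters
and probability at least $1-h^p$, we have
$\Lip(F_n-G_n)\le h^{-\theta}\varepsilon_0$ on all intervals simultaneously.
\end{enumerate}
\end{theorem}
\begin{proof}
Fix a regular cell $Q$ as above. The operator $v\mapsto A_Q(w_i*v)$ has, at
position $(y+z,y)$, the entry
\[
 \bar\kappa_{i,y}(z)=\sum_{|t|\le r}w_i(t)A_Q(y+z,y+t).
\]
It vanishes for $|z|>2r$ and is a polynomial of degree less than $q$ in $y$
for $|y|\le(q+3)D/2$. This range contains all nodes $c$ whose weight
$\ell_c$ does not vanish on $Q^+$. Hence
$\bar\kappa_{i,y}=\sum_c\ell_c(y)\bar\kappa_{i,c}$ for $y\in Q^+$. Only such
$y$ contribute to values on $Q$. Using $v=\sum_iw_i*v^{(i)}$, we obtain
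\begin{equation}\label{eq:identity}
 F_n(v)-G_n(v)=N(\one_{Q^+}v)
 -\sum_{i,c}(\kappa_{i,c}-\bar\kappa_{i,c})*(\ell_c\one_{Q^+}v^{(i)})
 \quad\text{on }Q,
\end{equation}
with a bounded number of terms in the sum.

Since $D>4r$, the response at $c+z$ with $|z|\le2r$ depends only on the
summand $f_c=w_i(\cdot-c)e$ of the probe. Moreover, $c+z\in U'$. Therefore
\[
 (\kappa_{i,c}-\bar\kappa_{i,c})(z)\,e
 =\tfrac12\bigl(N(f_c)-N(-f_c)\bigr)(c+z).
\]
Consider one entry of the Fourier transform of
$\kappa_{i,c}-\bar\kappa_{i,c}$ at one of the $M$ discrete frequencies. It
is an odd function of $w_i$. By Lemma~\ref{lem:local}(ii) and the
Cauchy--Schwarz inequality, its Lipschitz constant is at most
$C(4r+1)^{d/2}\varepsilon_0$.

Let $Y$ be the largest modulus of these entries, taken over all intervals,
regular cells, associated nodes, filters and frequencies. The convolutions
in \eqref{eq:identity} have norm at most $mY$. With
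$w_{\min}^2:=\min_\xi\sum_i|\hat w_i(\xi)|^2$, formula \eqref{eq:deconv}
gives $\sum_i\|v^{(i)}\|^2\le\|v\|^2/w_{\min}^2$. We subtract
\eqref{eq:identity} for two arguments, square, and sum over the regular
cells. The cubes $Q^+$ have bounded overlap, and $F_n=G_n$ on the other
cells. It follows that
\begin{equation}\label{eq:Y}
 \Lip(F_n-G_n)\le C(\varepsilon_0+Y/w_{\min}).
\end{equation}
For the impulse filter, $w_{\min}=1$ and $Y\le CL^{d/2}\varepsilon_0$, since
an odd function vanishes at zero. This proves (a).

For Gaussian filters, $(2r+1)^{d/2}w_i$ is a standard Gaussian vector $X$.
The real and imaginary parts of each entry are odd functions of $X$, so they
have mean zero. As functions of $X$, their Lipschitz constant is at most
$C\varepsilon_0$. We use the concentration inequality
\[
 \mathbb P\bigl(|f(X)-\mathbb Ef(X)|>t\Lip(f)\bigr)\le2e^{-t^2/2},
\]
see \cite[Theorem~5.6]{BLM}. The number of entries is polynomial in $1/h$.
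Hence $Y\le C\varepsilon_0\sqrt{\log(1/h)}$ except with probability $h^p/2$.

For each $\xi$, the real or the imaginary part of $\hat w_i(\xi)$ is a
Gaussian variable of variance at least $1/2$. So
$\mathbb P(|\hat w_i(\xi)|\le t)\le2t$, and by independence of the filters,
\[
 \mathbb P(w_{\min}\le h^{\theta/2})\le M(2h^{\theta/2})^R\le h^p/2.
\]
Now (b) follows from \eqref{eq:Y}.
\end{proof}

Randomization thus replaces the loss $L^{d/2}$ by an arbitrarily small power
of $1/h$. For this reason, the exponent in our first main result does not
depend on the dimension.

\begin{theorem}\label{thm:parareal}
Assume (A1)--(A3), and let $p>0$ and
\[
 0<\gamma<\gamma_s:=\min\Bigl\{\frac12,\frac s{s+2}\Bigr\}.
\]
There are $q$, $R$ and $k$, independent of $h$, and an interval length
$L=L(h)$, such that the following holds for small $h$ and every
$P\le h^{-\gamma}$. With probability at least $1-h^p$, Parareal with
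Gaussian filters and $k$ iterations per window satisfies
\begin{equation}\label{eq:accuracy}
 \max_j\|\tilde v_j-v_j\|\le h^p\max_j\|v_j\|
\end{equation}
for all $v_0$. Its parallel time on $P$ processors, including the setup, is
$O(JM/P)$.
\end{theorem}
\begin{proof}
Choose $\gamma<\gamma'<\gamma_s$ and $L=\lceil h^{-\gamma'}\rceil$. In
\[
 L\varepsilon_0\le L^{s+2}h^s+L(L^2h)^{q/s}+L^2h,
\]
the first and the last term are bounded by positive powers of $h$. So is the
second for large $q$. Hence $L\varepsilon_0\le h^{3\theta}$ for some
$\theta>0$, and Lemma~\ref{lem:local} applies. Take $R$ from
Theorem~\ref{thm:coarse}(b). Since $P\le L$, Lemma~\ref{lem:basic}(b) gives
$E^{k+1}\le h^\theta E^k$ in every window, with the stated probability.
Choose $k\ge(p+2)/\theta$.

Put $v_{\max}=\max_j\|v_j\|$, and let $E$ be the largest distance between a
final Parareal iterate and the corresponding $v_j$. In each window,
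$E^0\le v_{\max}+K_1E$. There are at most $J$ windows, and the error
committed in each is amplified by at most $K_1$. Thus
\[
 E\le K_1Jh^{p+2}(v_{\max}+K_1E),
\]
which implies $E\le Ch^{p+1}v_{\max}$. The last fine solve multiplies this
by at most $K_1$, and \eqref{eq:accuracy} follows.

By Section~\ref{sec:costs}, a window takes time $O(LM+PM\log M)$. This is
$O(LM)$, because $\gamma<\gamma'$. Since $PL\le J$, there are $O(J/(PL))$
windows.
\end{proof}

By Remark~\ref{rem:limit}, the exponent $\gamma_s$ cannot be improved when
$s\ge2$. We make no optimality claim for $s<2$.

\begin{remark}
For linear schemes with $s\ge2$ and large $q$, even $(J/L)\varepsilon_0$ is
bounded by a positive power of $h$. The iteration count then stays bounded
when all of $[0,T]$ is taken as one window.
\end{remark}

\begin{remark}
If $\Sigma=\emptyset$, then $G_n$ can be evaluated in depth $O(\log M)$. The
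gain of order $P$ then comes on top of any parallelization in space. If
$\Sigma\ne\emptyset$, the second line of \eqref{eq:G} needs little work but
$L$ consecutive steps, and we claim the speedup only in the model of
Section~\ref{sec:costs}.
\end{remark}

\section{Long time intervals}\label{sec:long}

To pass the limit of Remark~\ref{rem:limit}, we need coarse solvers for more
than $h^{-1/2}$ steps. In this section we assume (A1), (A2) and the
following.
\begin{enumerate}
\item[(B1)] The scheme is linear, and $a_{j+1,z}(y)=a_z(jh,y,h)$ with fixed
functions $a_z\in C^\infty(\R\times\T^d\times[0,1])$.
\item[(B2)] For $t$ in a neighborhood of $[0,T]$, the symbol
$a(t,y,\xi)=\sum_za_z(t,y,0)e^{-\I\xi\cdot z}$ satisfies $a(t,y,0)=I$. For
$0<|\xi|\le\pi$, it is diagonalizable with uniformly bounded spectral
projectors. Its eigenvalues have modulus one, and distinct eigenvalues
differ by at least $c_0|\xi|$, where $c_0>0$ is fixed.
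\end{enumerate}
Multiple eigenvalues are allowed. Note that (B1) implies (A3) with
$\Sigma=\emptyset$ for every $s$. Constants may now depend on the functions
$a_z$.

We measure \emph{work} as the total number of operations and \emph{depth} as
the length of the longest chain of dependent operations. Arithmetic,
comparisons, rounding to an integer and memory accesses have unit cost.

\subsection{Sparsity of the transfer operators}

We use a frame with the scaling of wave atoms \cite{DY}. Let
$\chi\in C_c^\infty((-2,2)^d)$ be nonnegative and equal to one on
$[-1,1]^d$. Consider all pairs $(i,\omega_0)$ with
\[
 i\ge0,\qquad \omega_0\in2^i\Z^d\cap(-\nu/2,\nu/2]^d,\qquad
 4^{i-1}\le1+|\omega_0|\le4^{i+2}.
\]
On the frequency torus $(\R/\nu\Z)^d$, the functions
$\chi(2^{-i}(\omega-\omega_0))$ have bounded overlap, and overlapping ones
have comparable scales. At each point, one of them equals one. Dividing by
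the root of the sum of their squares gives windows $\psi_{i,\omega_0}$ whose
squares sum to one. With $B=2^{i+2}$, each window is supported in an open
cube of side $B$ around $\omega_0$, and
$|\partial^\beta\psi_{i,\omega_0}|\le C_\beta B^{-|\beta|}$.

For $y_0\in(2\pi/B)\Z^d/2\pi\Z^d$, define the wave packet
\[
 \Theta_{i,\omega_0,y_0}(y)=(MB^d)^{-1/2}
 \sum_{\omega\in\Z^d,\ |\omega-\omega_0|<B/2}
 \psi_{i,\omega_0}(\omega)\,e^{\I\omega\cdot(y-y_0)}.
\]
Let $\cW$ map a grid function to the inner products of its components with
these packets, sampled at $y=hx$. Parseval's identity in $y_0$ gives
$\cW^*\cW=I$. There are $O(4^{id})$ packets of scale $i$, so $\cW$ has
$M'=O(M)$ rows. Both $\cW$ and $\cW^*$ can be applied by FFTs with work
$O(M\log M)$ and depth $O(\log M)$.

We first propagate plane waves. The construction is that of Lax \cite{Lax},
carried out for the difference scheme and uniformly in the number of grid
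points per wavelength.

\begin{lemma}\label{lem:wkb}
There is $\tau>0$ with the following property. Let $A=S_{j'}\cdots S_{j+1}$
with $(j'-j)h\le\tau$, let $1\le\Omega\le4\nu$, and let $l\in\mathbb N$.
There are at most $m$ smooth real phases $\Phi_\mu$ and matrix amplitudes
$b_\mu$ such that, at all grid points $y=hx$,
\begin{equation}\label{eq:wkb}
 A\bigl(e^{\I\omega\cdot y}I\bigr)
 =\sum_\mu e^{\I\Phi_\mu(y,\omega)}b_\mu(y,\omega)+O(M^{1/2}\Omega^{-l})
\end{equation}
for all $\omega\in\Z^d$ with $\Omega/8\le|\omega|\le17\Omega$ and
$|h\omega|\le5\pi/4$. For real $\omega$ in this range, $b_\mu$ is periodic
in $y$ and
$|\partial_y^\alpha\partial_\omega^\beta b_\mu|\le C\Omega^{-|\beta|}$. The
function $\Phi_\mu^\circ=\Phi_\mu-\omega\cdot y$ is defined on
$\T^d\times\R^d$, and
\begin{equation}\label{eq:phase}
 |\partial_y^\alpha\partial_\omega^\beta\Phi_\mu^\circ|
 \le C\Omega^{1-|\beta|},\qquad
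 |\nabla_y\Phi_\mu^\circ|\le\Omega/16,\qquad
 \|\nabla_y\nabla_\omega\Phi_\mu^\circ\|\le1/2.
\end{equation}
The constants may depend on $l,\alpha,\beta$, but not on $\Omega,j,j'$.
\end{lemma}
\begin{proof}
Put $\hbar=1/\Omega$, $\lambda=h\Omega\in(0,8\pi]$ and $\eta=\omega/\Omega$.
We treat $\hbar$ and $\lambda$ as independent parameters, with
$h=\lambda\hbar$, and include the value $\lambda=0$.

\emph{Branches.} For $\zeta\ne0$ and $|\lambda\zeta|\le3\pi/2$, the matrix
$(a(t,y,\lambda\zeta)-I)/\lambda$ is smooth up to $\lambda=0$. By (B2), it
is diagonalizable with bounded projectors, and its distinct eigenvalues
differ by at least $c_0|\zeta|/3$. These properties pass to the limit
$\lambda=0$. So the multiplicities are locally constant, and the eigenvalues
and projectors are locally smooth. At $\lambda=0$, the eigenvalues are
purely imaginary and can be ordered. Continuation in $\lambda$ then gives a
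global labeling and a decomposition
\[
 a(t,y,\lambda\zeta)=\sum_\mu e^{\I\lambda H_\mu}\Pi_\mu,
\]
with real $H_\mu$ and projectors $\Pi_\mu$ that are smooth in
$(t,y,\zeta,\lambda)$.

\emph{Phases.} Multiply $H_\mu$ by a cutoff, smooth in $(\zeta,\lambda)$,
that is compactly supported in its domain and equals one near the set
\[
 \mathcal K=\{1/8\le|\zeta|\le17,\ |\lambda\zeta|\le5\pi/4\}.
\]
Let $t_0=jh$. For a small $\tau$ independent of $t_0$ and $\lambda$, the
method of characteristics solves
\[
 \partial_t\varphi_\mu=H_\mu(t,y,\nabla_y\varphi_\mu,\lambda),\qquad
 \varphi_\mu(t_0,y,\eta)=\eta\cdot y
\]
for $|t-t_0|\le\tau$ and all $\eta\in\R^d$. The function
$\varphi_\mu-\eta\cdot y$ is periodic in $y$ and has uniformly bounded
derivatives of each order. Its $C^2$ norm in $(y,\eta)$ is $O(\tau)$. After
decreasing $\tau$, the cutoff equals one near $\nabla_y\varphi_\mu$ whenever
$(\eta,\lambda)\in\mathcal K$, and
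$\Phi_\mu(y,\omega):=\Omega\,\varphi_\mu(j'h,y,\omega/\Omega)$ satisfies
\eqref{eq:phase}.

\emph{Amplitudes.} We drop the index $\mu$. Inserting
$e^{\I\varphi/\hbar}b$ into one step of the homogeneous scheme leaves the
residual $\lambda e^{\I\varphi/\hbar}\cP b$, where
\begin{align*}
 \lambda\,\cP b={}&e^{\I(\varphi(t+h,y)-\varphi(t,y))/\hbar}\,b(t+h,y)\\
 &-\sum_za_z(t,y,h)\,
 e^{\I(\varphi(t,y-hz)-\varphi(t,y))/\hbar}\,b(t,y-hz).
\end{align*}
For given smooth $\varphi$ and $b$, the right-hand side is smooth in
$(\lambda,\hbar)$, including at $\hbar=0$. It vanishes at $\lambda=0$,
because $a(t,y,0)=I$. Hence $\cP b$ is smooth too, and it has a Taylor
expansion $\sum_n\hbar^n\cP_nb$ with remainders uniform in $\lambda$. The
$\cP_n$ are differential operators with smooth coefficients. Evaluating at
$\zeta=\nabla_y\varphi$, the first two are
\begin{align*}
 \cP_0&=\lambda^{-1}\bigl(e^{\I\lambda H}-a(t,y,\lambda\zeta)\bigr),\\
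 \cP_1&=e^{\I\lambda H}\partial_t
 +\I\lambda^{-1}\nabla_\zeta[a(t,y,\lambda\zeta)]\cdot\nabla_y
 +\text{terms of order zero}.
\end{align*}
We have $\Pi\cP_0=\cP_0\Pi=0$. By the gap condition, $\cP_0$ has a smooth
inverse on the range of $I-\Pi$, also at $\lambda=0$. Differentiating
$a\Pi=e^{\I\lambda H}\Pi$ in $\zeta$ gives
$\Pi(\nabla_\zeta a)\Pi=\I\lambda e^{\I\lambda H}(\nabla_\zeta H)\Pi$.
Therefore
\begin{equation}\label{eq:transport}
 \Pi\cP_1\Pi=e^{\I\lambda H}\,\Pi(\partial_t-\nabla_\zeta H\cdot\nabla_y)\Pi
 +\text{terms of order zero}.
\end{equation}

We solve the equations $\sum_{n'\le n}\cP_{n'}b^{(n-n')}=0$ recursively. The
$(I-\Pi)$-part of equation $n$ determines $(I-\Pi)b^{(n)}$ from the earlier
terms. By \eqref{eq:transport}, the $\Pi$-part of equation $n+1$ is a linear
ordinary differential equation for $\Pi b^{(n)}$ in the range of $\Pi$ along
the characteristics. At $t_0$, all phases coincide, so the $\Pi_\mu$ are
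complementary projectors there. The initial values of the
$\Pi_\mu b_\mu^{(n)}$ can thus be chosen so that $\sum_\mu b_\mu^{(0)}=I$
and $\sum_\mu b_\mu^{(n)}=0$ for $n\ge1$ at $t_0$. All $b_\mu^{(n)}$ are
smooth for $(\eta,\lambda)$ near the compact set $\mathcal K$, which gives
the bounds on their derivatives.

With $b_\mu=\sum_{n\le l}\hbar^nb_\mu^{(n)}$, the initial value is exact.
The residual of each step is $O(\lambda\hbar^{l+1})=O(h\hbar^l)$ at every
grid point. Summing over at most $\tau/h$ steps and using (A1) proves
\eqref{eq:wkb}.
\end{proof}

\begin{lemma}\label{lem:sparse}
Let $\delta,p>0$. For small $h$ and every product $A=S_{j'}\cdots S_{j+1}$
with $0\le j<j'\le J$, each row of $\cW A\cW^*$ has at most $h^{-\delta}$
entries of modulus larger than $h^p$.
\end{lemma}
\begin{proof}
All entries are bounded by $K$. Since $\cW^*\cW=I$, the matrix of a product
is the product of the matrices. As $\delta$ and $p$ are arbitrary, the claim
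is preserved under products of boundedly many factors. So we may assume
$(j'-j)h\le\tau$.

Put $\sigma=h^{-\delta/(5d)}$. There are only $O(\sigma^{4d})$ columns with
$4^i<\sigma^4$. Consider any other column $(i,\omega_0,y_0)$, and put
$\Omega=4^i$, so that $B=4\sqrt\Omega$. For small $h$, Lemma~\ref{lem:wkb}
applies on the support of $\psi=\psi_{i,\omega_0}$. Since
$\Omega\ge\sigma^4$, its remainder contributes $O(h^{p+1})$ to every entry
if $l$ is large. Up to a normalizing factor that is at most one, it remains
to study, for each branch, the function
\[
 Z(y)=\sum_\omega\psi(\omega)\,
 e^{\I(\Phi(y,\omega)-\omega\cdot y_0)}\,b(y,\omega).
\]

\emph{Localization of $Z$.} Write
\[
 \Phi(y,\omega)=\Phi(y,\omega_0)+X(y)\cdot(\omega-\omega_0)+\Phi_2(y,\omega),
 \qquad X(y)=\nabla_\omega\Phi(y,\omega_0).
\]
By \eqref{eq:phase}, $X$ is a diffeomorphism of $\T^d$, uniformly Lipschitz
together with its inverse. Using $B^2=16\Omega$, we also get
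$|\partial_y^\alpha\partial_\omega^\beta(\psi e^{\I\Phi_2}b)|\le CB^{-|\beta|}$.
Summation by parts in $\omega$ shows that
\[
 \Gamma(y):=\sum_\omega\psi\,e^{\I\Phi_2}\,b\,
 e^{\I(\omega-\omega_0)\cdot(X(y)-y_0)}
\]
satisfies, for all $\alpha$ and $n$,
\begin{equation}\label{eq:envelope}
 |\partial^\alpha\Gamma(y)|\le C_{\alpha,n}B^{d+|\alpha|}(1+B|y-y_*|)^{-n},
 \qquad y_*:=X^{-1}(y_0).
\end{equation}
We have $Z=e^{\I(\Phi(y,\omega_0)-\omega_0\cdot y_0)}\Gamma$. Let
$\omega_*\in\Z^d$ be a nearest point to $\nabla_y\Phi(y_*,\omega_0)$. The
phase $\Phi(y,\omega_0)-\omega_*\cdot y$ has gradient $O(B(1+B|y-y_*|))$ and
higher derivatives $O(B^2)$. Hence $e^{-\I\omega_*\cdot y}Z$ also satisfies
\eqref{eq:envelope}. Integration by parts bounds the Fourier coefficients of
$Z$ on $\T^d$ by
\[
 |\hat Z(\omega)|\le C_nB^d(1+|\omega-\omega_*|/B)^{-n}.
\]
Sampling $Z$ on the grid sums these coefficients over residue classes modulo
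$\nu$.

\emph{Counting.} Fix a row $(i',\omega_0',y_0')$ and put $B'=2^{i'+2}$. Its
packet has frequencies within distance $B'$ of $\omega_0'$. By summation by
parts, it is $O((1+B'|y-y_0'|)^{-n})$ for every $n$. Taking $n$ large, we
see that its inner product with $Z$ is $O(h^{p+1})$ unless
\begin{equation}\label{eq:near}
 \operatorname{dist}(\omega_0'-\omega_*,\nu\Z^d)\le\sigma B+B'
 \quad\text{and}\quad
 |y_0'-y_*|\le\sigma/B+\sigma/B'.
\end{equation}
By \eqref{eq:phase}, the distance from $\omega_*$ to $\nu\Z^d$ lies between
$\Omega/8$ and $17\Omega$. Also, $\sigma B\le4\Omega^{3/4}$. So the first
condition forces $|i-i'|\le C$.

Fix such an $i$ and a branch; this fixes $\Phi$. Since
$\nabla_y^2\Phi=O(B^2)$, the conditions \eqref{eq:near} imply
\[
 \operatorname{dist}\bigl(\nabla_y\Phi(y_0',\omega_0)-\omega_0',\nu\Z^d\bigr)
 \le C\sigma B,\qquad
 |y_0-\nabla_\omega\Phi(y_0',\omega_0)|\le C\sigma/B.
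\]
The map $\omega\mapsto\nabla_y\Phi(y_0',\omega)$ is uniformly bi-Lipschitz
on $\R^d$ by \eqref{eq:phase}, and only boundedly many points of $\nu\Z^d$
can occur. The centers $\omega_0$ have spacing $B/4$, so the first
inequality leaves $O(\sigma^d)$ of them. For each, the second inequality
leaves $O(\sigma^d)$ positions $y_0$. In total, $O(\sigma^{4d})$ entries of
the row can exceed $h^p$. For small $h$, this is at most $h^{-\delta}$.
\end{proof}

Caustics do not affect this argument, because the phases are only used on
the short factors of $A$.

\subsection{Computation of sparse coarse solvers}

The positions of the large entries depend on the rays of the scheme. We find
them from forward solves alone, by the known device of hashing indices
modulo primes, see \cite{Iwen}.

\begin{theorem}\label{thm:sparse}
Assume (A1), (A2), (B1) and (B2), and let $\delta,p>0$. For small $h$, let
$A$ be any product of consecutive $S_j$, and let $\tilde A$ be any linear
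map on $V$. From the values of $\tilde A$ on at most $h^{-\delta}$ fixed
vectors, one can construct a linear map $G$ with
\[
 \|G-A\|\le h^p+CM^4\|\tilde A-A\|.
\]
The construction takes further work $O(Mh^{-\delta})$ and depth
$O(h^{-\delta})$. One evaluation of $G$ takes work $O(Mh^{-\delta})$ and
depth $O(\log M)$.
\end{theorem}
\begin{proof}
Put $n_0=\lceil h^{-\delta/6}\rceil$ and
$\epsilon=h^{p+3d+1}+\sqrt{M'}\,\|\tilde A-A\|$. By Lemma~\ref{lem:sparse},
each row of $\cW A\cW^*$ has at most $n_0$ entries of modulus above
$\epsilon$. We call these entries large.

Take the first $n_1=2n_0\lceil\log_2M'\rceil+1$ primes. For each residue
class modulo each of them, form two vectors $w\in\R^{M'}$: the indicator of
the class, and this indicator multiplied by $(j/M')_{1\le j\le M'}$. These
are $O(n_1^3)$ vectors. Compute $\cW\tilde A\cW^*w$ for all of them,
applying $\tilde A$ to real and imaginary parts separately. Every component
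differs from that of $\cW A\cW^*w$ by at most $\epsilon$.

Fix a row $(t_j)$ of $\cW A\cW^*$. Call a prime good for $j$ if no large
entry other than $t_j$ has an index congruent to $j$. A nonzero difference
of indices has at most $\log_2M'$ prime divisors. So, for every $j$, more
than half of the primes are good. For a good prime, the two measurements
$x_0,x_1$ for the class of $j$ satisfy
\begin{equation}\label{eq:measure}
 |x_0-t_j|\le M'\epsilon,\qquad |x_1-t_j\,j/M'|\le M'\epsilon.
\end{equation}
For every class with $x_0\ne0$, declare the index nearest to
$M'\operatorname{Re}(x_1/x_0)$ a candidate. If $|t_j|>5M'^2\epsilon$, then
\eqref{eq:measure} gives $|x_1/x_0-j/M'|<1/(2M')$, so $j$ is a candidate.

For a candidate $j$, let $\tilde t_j$ be the median over all primes of the
measurement $x_0$ for the class of $j$, taken separately for real and
imaginary parts. By \eqref{eq:measure}, $|\tilde t_j-t_j|\le2M'\epsilon$.
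Put $\tilde t_j=0$ for all other $j$.

The resulting matrix $\tilde T$ has $O(n_1^3)$ nonzero entries per row, and
its entrywise error is at most $5M'^2\epsilon$. Hence
$G=\operatorname{Re}(\cW^*\tilde T\cW)$ satisfies
$\|G-A\|\le5M'^3\epsilon$. The rows are processed independently, each with
$O(n_1^5)=O(h^{-\delta})$ operations. This gives the error bound and the
stated costs.
\end{proof}

Take $\tilde A=A=F_n-F_n(0)$. Then Theorem~\ref{thm:sparse} and
Lemma~\ref{lem:basic}(b) give Parareal a convergence factor below any fixed
power of $h$, on every partition of $[0,T]$, for $O(h^{-\delta})$
independent fine solves per interval. This is the hyperbolic counterpart of
the construction in \cite{GOR}.

\subsection{A multilevel algorithm}

We now use the coarse solvers of one level as the fine solvers of the next.
The hierarchy is that of MGRIT \cite{MGRIT}, but the coarse solvers are so
accurate that one cycle suffices.

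\begin{theorem}\label{thm:multilevel}
Assume (A1), (A2), (B1) and (B2), and let $\delta,p>0$. For small $h$, a
deterministic algorithm computes approximations
$\tilde v_1,\dots,\tilde v_J$ satisfying \eqref{eq:accuracy} with
\[
 \text{work }O(JM)\qquad\text{and}\qquad\text{depth }O(h^{-\delta}).
\]
It accesses the scheme only by evaluating the steps $\Psi_j$, each a bounded
number of times.
\end{theorem}
\begin{proof}
We may assume $\delta\le1/2$. Put $L=\lceil h^{-\delta/2}\rceil$. The blocks
of level $0$ are the single steps. A block of level $i$ consists of $L$
consecutive blocks of level $i-1$, its children; the last block may have
fewer. At level $i_*=\lceil2/\delta\rceil+1$, there is only one block. The
exact solver of a block is an affine map $v\mapsto Av+f$. We approximate it
by $v\mapsto Gv+\tilde f$ and proceed as follows.
\begin{enumerate}
\item On level $1$, compute $\tilde f=f$ by a fine solve starting from zero.
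Compute $G$ from \eqref{eq:G} with the impulse filter.
\item For $i=2,\dots,i_*$ and each block of level $i$, consider the
composition of the approximate solvers of its children. Let $\tilde f$ be
its value at zero. Obtain $G$ by applying Theorem~\ref{thm:sparse}, with
$\delta/8$ in place of $\delta$, to its linear part $\tilde A$.
\item Assign the initial value $v_0$ to the top block. For $i=i_*,\dots,1$
and each block of level $i$, apply the solvers of its children one after
another to obtain their initial values. For $i=1$, these solvers are the
$\Psi_j$, and we obtain all $\tilde v_j$.
\end{enumerate}
The blocks of one level, and all their probes, are processed in parallel.

\emph{Accuracy.} Let $\varepsilon_i$ be the largest error $\|G-A\|$ on level
$i$, and let $p'$ be large. Since $L=O(h^{-1/4})$ and (A3) holds for every
$s$, we can choose first $s$ and then $q$ so that
Theorem~\ref{thm:coarse}(a) gives $\varepsilon_1\le h^{p'}$. As long as
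$L\varepsilon_{i-1}\le1$, Lemma~\ref{lem:basic}(a) gives
$\|\tilde A-A\|\le CL\varepsilon_{i-1}$ on level $i$. Using
Theorem~\ref{thm:sparse} with $p'$, we get
\[
 \varepsilon_i\le h^{p'}+CM^4L\varepsilon_{i-1}.
\]

Put $N_0=\|v_0\|+\sum_j\|g_j\|$. Since $g_j=v_j-S_jv_{j-1}$, we have
$N_0\le CJ\max_j\|v_j\|$. The exact solution is bounded by $KN_0$, and so is
every trajectory that starts from zero at some step. Let
$\varepsilon_i'N_0$ bound the errors $\|\tilde f-f\|$ on level $i$. Suppose
that up to $L$ consecutive solvers of level $i$ are applied to a value that
approximates one of these trajectories with error $E$. By
Lemma~\ref{lem:basic}(a), the products of their linear parts are bounded.
The results therefore have error at most
\[
 C\bigl(E+L(\varepsilon_i+\varepsilon_i')N_0\bigr).
\]
In step 2, this gives
$\varepsilon_{i+1}'\le CL(\varepsilon_i+\varepsilon_i')$, where
$\varepsilon_1'=0$. The same bound controls each level of step 3.

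Thus every level loses at most a fixed power of $h$, and this power does not
depend on $p'$. The number of levels is bounded. For large $p'$, all
conditions $L\varepsilon_i\le1$ hold, and \eqref{eq:accuracy} follows.

\emph{Costs.} Each $\Psi_j$ is evaluated $2m+2$ times, which takes work
$O(JM)$. The levels $i\ge1$ contain $O(J/L)$ blocks in total. The solver of
such a block costs $O(Mh^{-\delta/8})$ to assemble or to evaluate, and it is
evaluated $O(h^{-\delta/8})$ times. This adds work
$O(JMh^{-\delta/4}/L)=o(JM)$. Each level has depth
$O(L\log M+h^{-\delta/8})=O(h^{-\delta})$.
\end{proof}

The order of the work is optimal, because the output consists of $mJM$
numbers. The bounded number of probes on the first level is what keeps the
overhead constant.

\section{An example}\label{sec:example}

Consider the acoustic system $\partial_tu=-\alpha\operatorname{div}w$,
$\partial_tw=-\beta\nabla u$. Let the scalar coefficients $\alpha,\beta$ be
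bounded above and below by positive constants and uniformly Lipschitz in
time. Denote by $\nabla_+$ the vector of undivided forward differences. The
staggered leapfrog scheme with time step $\varkappa h$ is
\[
 w'=w-\varkappa\beta\,\nabla_+u,\qquad
 u'=u+\varkappa\alpha\,\nabla_+^*w'.
\]
One step conserves the quadratic form
\[
 (u,u/\alpha)+(w,w/\beta)-\varkappa(\nabla_+u,w).
\]
Under the strict CFL condition $\varkappa^2d\sup\alpha\sup\beta<1$, this
form is uniformly equivalent to $\|u\|^2+\|w\|^2$. Updating the coefficients
in time changes it by a factor $1+O(h)$, so (A1) holds.
Theorem~\ref{thm:parareal} therefore applies to piecewise $C^s$ media whose
interfaces satisfy (A3).

For smooth periodic media, (B1) holds as well. The symbol equals $I$ at
$\xi=0$. It preserves the symbol of the above form, so it is diagonalizable
with uniformly bounded projectors. Its eigenvalues are $1$, with
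multiplicity $d-1$, and $e^{\pm\I\vartheta}$, where
\[
 \sin^2(\vartheta/2)=\varkappa^2\alpha\beta\sum_{i=1}^d\sin^2(\xi_i/2).
\]
The angle $\vartheta$ is comparable to $|\xi|$ and bounded away from $\pi$.
This verifies (B2), and Theorem~\ref{thm:multilevel} applies in every
dimension. By contrast, all singular values of these transfer operators are
bounded below uniformly in $h$. No proper truncation of their SVD has an
error that tends to zero.

\section{Conclusions}

Coarse solvers learned from the fine solver make Parareal provably efficient
for explicit discretizations of hyperbolic problems on Cartesian grids. For
stable schemes with piecewise $C^2$ coefficients, a bounded number of probes
gives the best speedup exponent available to two levels, up to an
arbitrarily small loss. For linear schemes satisfying (B1) and (B2), the
depth can be reduced to an arbitrarily small power of $1/h$ at a constant
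factor in work.

We have not tested the algorithms numerically. The constants grow as $\gamma$
approaches $\gamma_s$ or $\delta$ approaches zero, and those of the
multilevel method are likely to be large. We have not treated unstructured
meshes, implicit schemes or quasilinear equations. It also remains open
whether Theorem~\ref{thm:multilevel} extends to boundaries, interfaces or
crossing dispersion branches.

\end{document}
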